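\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}

\newcommand{\uk}{\underline{\kappa}}
\newcommand{\zd}{z^{(d)}}

\begin{document}

\title{A Short Proof of the Stability Threshold for
Epidemic Spreading under Vaccine Hesitancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vaccine hesitancy limits how much of a population can be immunized. The
SIRS-V$_\kappa$ model of Leung, Gibbs, and Par\'e represents this limit by a
vaccine confidence $\kappa$. Their main theorem says that the disease-free
equilibrium is globally asymptotically stable on the set of admissible states
exactly when $(1-\kappa)\beta/\gamma\le 1$, where $\beta$ and $\gamma$ are the
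transmission and recovery rates. We give a short, self-contained proof for all
positive parameter values, including the threshold itself and $\kappa\ge 1$.
The original case analysis is replaced by one strict Lyapunov function, whose
derivative is bounded by adding three lines. Stability and convergence follow
together, with no invariance principle, limiting system, or computation of the
endemic equilibrium.
\end{abstract}

\section{Introduction}

Threshold theorems have been central to mathematical epidemiology since the
compartmental models of Kermack and McKendrick \cite{km}. To show that a
threshold governs every trajectory, one usually turns to Lyapunov's direct
method \cite{khalil}. Many Lyapunov functions are known for SIRS models, in
which immunity is temporary \cite{korobeinikov,oregan,lahrouz,vargas}, and Ito
\textit{et al.} construct strict ones for an SIR model with quarantine and
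vaccination \cite{ito}. For a disease-free state, the customary argument shows
that the infection level cannot increase, applies LaSalle's invariance
principle, and then treats the other compartments. Gatti and Como give a recent
example on networks \cite{gatti}.

Vaccine hesitancy leads to a threshold for which this argument is not enough.
Leung, Gibbs, and Par\'e \cite{lgp} add to the SIRS model a vaccinated
compartment with carrying capacity $\kappa$. Their Theorem~1 identifies
$(1-\kappa)\beta/\gamma\le1$ as the exact condition for global asymptotic
stability of the disease-free equilibrium. Under this condition the infection
may still grow for a while, because vaccination takes time. Related networked
models with opinion dynamics have since been studied in \cite{leung23,casu},
where the stability results are local.

The only earlier proof of the theorem that we know is the original one, which
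we discuss in its arXiv version. It examines in turn the states with no one
available to vaccinate, the states below capacity, the states at capacity, and
the states at capacity without infection. Its converse rests on a prior
analysis of the endemic equilibrium. Two more steps are needed to complete that
route. A trajectory starting below capacity does not reach capacity in finite
time, so a limiting argument must connect the cases. In addition, Lyapunov
stability must be established alongside convergence.

This paper proves the same theorem from a single differential inequality. Two
ingredients are known. Using a quadratic term in the recovered fraction to
cancel a cross term is a standard device in the SIRS literature cited above,
and our converse is the usual growth argument, found for instance in
\cite[Theorem~3(i)]{gatti}. What we add is a term proportional to the fraction
of people still waiting to be vaccinated. With the right weight it completes a
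square, which absorbs the transient growth of the infection and removes the
need for cases.

\section{SIRS-V$_\kappa$ Model}

Let $S$, $I$, $R$, and $V$ be the susceptible, infected, recovered, and
vaccinated fractions of a population, and write $z=(S,I,R,V)$. With the
abbreviation $u:=\rho(1-V/\kappa)$, the model of \cite{lgp} is
\begin{subequations}\label{eq:model}
\begin{align}
  \dot S &= -(\beta I+u)S+\omega R, \label{eq:S}\\
  \dot I &= (\beta S-\gamma)I, \label{eq:I}\\
  \dot R &= -(\omega+u)R+\gamma I, \label{eq:R}\\
  \dot V &= u(S+R). \label{eq:V}
\end{align}
\end{subequations}
Here $\beta$, $\gamma$, $\omega$, and $\rho$ are the rates of transmission,
recovery, loss of natural immunity, and vaccine roll-out, and $\kappa$ is the
vaccine confidence. Put $\uk:=\min\{1,\kappa\}$. As in \cite{lgp}, the
admissible states form the compact set
\[
  \mathcal S:=\{z\in[0,1]^4:\ S+I+R+V=1,\ V\le\uk\}.
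\]

\begin{assumption}[Standing hypotheses]\label{asm}
The parameters $\beta,\gamma,\omega,\rho,\kappa$ are positive, and
$z(0)\in\mathcal S$.
\end{assumption}

\begin{lemma}[Invariance of the admissible set]\label{lem:inv}
Under Assumption~\ref{asm}, the solution of \eqref{eq:model} exists and lies in
$\mathcal S$ for all $t\ge0$. If $I(0)>0$, then $I(t)>0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The vector field is polynomial, so there is a unique maximal solution. If
$\dot x=a(t)x+b(t)$ with $a,b$ continuous and $b\ge0$, an integrating factor
gives $x(t)\ge x(0)\exp\int_0^t a$. Apply this successively to
\[
  x=I,\quad R,\quad S,\quad \kappa-V,\quad V,
  \qquad\text{with}\qquad
  b=0,\quad \gamma I,\quad \omega R,\quad 0,\quad u(S+R).
\]
Each $b$ is nonnegative by the preceding steps. Hence all five quantities stay
nonnegative, and $I$ stays positive if it starts positive. The right-hand sides
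of \eqref{eq:model} sum to zero, so $S+I+R+V=1$ persists. The solution
therefore remains in the compact set $\mathcal S$ and exists for all $t\ge0$.
\end{proof}

\section{Stability Analysis}

We fix the terminology, locate the disease-free equilibrium, and then prove the
theorem.

\begin{definition}[Disease-Free Equilibrium]
An equilibrium of \eqref{eq:model} in $\mathcal S$ with $I=0$ is called a
disease-free equilibrium (DFE).
\end{definition}

\begin{definition}[Global Asymptotic Stability]
An equilibrium $z^*\in\mathcal S$ is stable if, for each $\varepsilon>0$, all
solutions starting in $\mathcal S$ sufficiently near $z^*$ remain within
distance $\varepsilon$ of it. It is globally asymptotically stable (GAS) if it
is stable and every solution starting in $\mathcal S$ converges to it.
\end{definition}

\begin{proposition}[Location of the DFE]
Under Assumption~\ref{asm}, the point $\zd:=(1-\uk,0,0,\uk)$ is the one and
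only DFE.
\end{proposition}

\begin{proof}
Let $z\in\mathcal S$ have $I=0$. Since $\omega+u>0$, we have $\dot R=0$ exactly
when $R=0$. In that case
$\dot V=-\dot S=\frac{\rho}{\kappa}(\kappa-V)(1-V)$, whose only zero in
$[0,\uk]$ is $V=\uk$.
\end{proof}

\begin{theorem}[Threshold theorem of Leung, Gibbs, and Par\'e]\label{thm:main}
Under Assumption~\ref{asm}, $\zd$ is GAS if and only if
$(1-\kappa)\beta/\gamma\le1$.
\end{theorem}

\begin{proof}
Set
\[
  W:=\uk-V,\qquad \sigma:=1-\uk,\qquad \delta:=\frac{\gamma}{\beta}-\sigma .
\]
On $\mathcal S$ we have $0\le W\le\kappa-V$ and $S+I+R=\sigma+W$. Since
$\sigma=\max\{0,1-\kappa\}$, the condition in the theorem is equivalent to
$\delta\ge0$.

\emph{Sufficiency.} Let $\delta\ge0$. The function
\begin{equation}\label{eq:L}
  L:=\frac{I}{\beta}+\frac{R^2}{2\gamma}+\frac{\kappa W}{\rho}
\end{equation}
vanishes at $\zd$ and is positive elsewhere on $\mathcal S$. By
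\eqref{eq:I}--\eqref{eq:V}, the derivatives of its three terms satisfy
\begin{alignat*}{2}
  \dot I/\beta      &= I(S-\gamma/\beta)        &&= I(W-I-R-\delta),\\
  R\dot R/\gamma    &= IR-(\omega+u)R^2/\gamma  &&\le IR-\omega R^2/\gamma,\\
  \kappa\dot W/\rho &= -(\kappa-V)(S+R)         &&\le -W(\sigma+W-I).
\end{alignat*}
Adding them gives
\begin{equation}\label{eq:key}
  \dot L\le-(W-I)^2-\frac{\omega}{\gamma}R^2-\delta I-\sigma W .
\end{equation}
No term on the right is positive. If all of them vanish, then $R=0$, $W=I$, and
$0=\delta I+\sigma W=(\gamma/\beta)I$, so $z=\zd$. Thus $\dot L<0$ on
$\mathcal S\setminus\{\zd\}$.

Lyapunov's classical argument finishes this direction. Given $\varepsilon>0$,
compactness provides $m>0$ such that $U:=\{z\in\mathcal S:L(z)<m\}$ lies within
distance $\varepsilon$ of $\zd$. The set $U$ is a neighborhood of $\zd$ in
$\mathcal S$ that no solution leaves, which proves stability. On the compact
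set $\mathcal S\setminus U$, the continuous function $\dot L$ is bounded above
by a negative constant. As $L\ge0$, every solution enters $U$ and stays there.
Since $\varepsilon$ was arbitrary, every solution converges to $\zd$.

\emph{Necessity.} Let $\delta<0$, and take any admissible solution with
$I(0)>0$. If it converged to $\zd$, then $\beta S-\gamma\to-\beta\delta>0$. By
Lemma~\ref{lem:inv} and \eqref{eq:I}, $I$ would be positive and eventually
increasing, contradicting $I\to0$.
\end{proof}

\begin{remark}
At the threshold $\delta=0$, no affine function can take the place of $L$. An
affine function on $\mathcal S$ that vanishes at $\zd$ has the form $aI+bR+cW$.
Since $\sigma=\gamma/\beta>0$, positivity at $(0,0,\sigma,\uk)$ forces $b>0$.
At $(\sigma-I,I,0,\uk)$ its derivative is then $b\gamma I-a\beta I^2$, which is
positive for small $I>0$. So \eqref{eq:L} has the lowest possible degree for a
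polynomial Lyapunov function in this case.
\end{remark}

\section{Examples}

Two exact evaluations illustrate \eqref{eq:key}; the proof does not depend on
them. Both use the values $\beta=1.6$, $\gamma=0.8$, $\rho=0.12$, and
$\omega=0.2$ from the simulations in \cite{lgp}.

First take $\kappa=0.5$, which lies on the threshold, and the state
$(0.99,0.01,0,0)$. The infection is growing and contributes
$\dot I/\beta=0.0049$ to $\dot L$. Vaccination contributes
$\kappa\dot W/\rho=-0.495$. The total is $\dot L=-0.4901=-(0.49)^2-(0.5)^2$, in
agreement with \eqref{eq:key}. Thus $L$ falls even during an outbreak.

Next take $\kappa=1.2$ and the state $(0,1,0,0)$. Nobody is available to
vaccinate, a situation treated as a separate case in \cite{lgp}. Here $W=I=1$
and $R=\sigma=0$, so three terms of \eqref{eq:key} vanish. The remaining one
gives $\dot L\le-\delta I=-0.5$.

\section{Conclusion and Future Work}

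We have derived the stability threshold of the SIRS-V$_\kappa$ model, for all
positive parameters and all admissible initial states, from the Lyapunov
function \eqref{eq:L} and an elementary growth argument. A natural next
question is whether weighted sums of such functions give global results for
networked models with vaccination capacities, such as the one in \cite{casu}.

\end{document}
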